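Claude

*Autonomous unpublished manuscript*

Research Article

# Dictionary Customization from Fewer Samples than Atoms

A general dictionary with $p$ atoms cannot be learned from far fewer than $p$ samples, and a single subject, such as one face or one writer, often supplies far fewer. Customization tries to avoid this cost by starting from a global dictionary. We show that closeness in the Frobenius norm does not remove the cost, whereas sparsity of the differences does. Suppose that each of $N$ subjects has a dictionary equal to a common unknown matrix plus its own correction with $k$ nonzero entries per row, and that a signal uses about $s$ atoms. Under incoherence conditions, and given only a coarse global dictionary, a sequence of convex programs converges geometrically to all $N$ dictionaries from $\widetilde O(k+p/s+p/N)$ noiseless samples per subject. The last term disappears if the common matrix is known. Thus polylogarithmically many samples can suffice even when every atom has changed substantially. The method is stable under noise and approximate sparsity. Its sample size and its small-noise error are optimal up to logarithmic factors, even among estimators that are told the sparse codes.

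## 1. Introduction

Sparse models describe a signal as a combination of a few columns (atoms) of a dictionary, and they work best when the dictionary is learned from signals of the same kind [1]. The theory of this learning step is well developed. For a dictionary in $\mathbb R^{m\times p}$, Gribonval et al. [2] located a local minimum of the usual loss near the generating dictionary. Agarwal et al. [3] and Arora et al. [4] proved convergence of alternating schemes. Schnass [5] reached fixed accuracy from a warm start with $O(p\log p)$ samples, and Ruetz and Schnass [6] admitted initial atoms at a large angle from the true ones. Nguyen et al. [7] treated dictionaries that are themselves sparse. All these guarantees use at least on the order of $p$ samples.

This is too many when a dataset divides into numerous small subjects. Ye et al. [8] therefore proposed customizing a global dictionary by penalizing the Frobenius norm of the correction. They remarked that an $l_1$ penalty would save storage. Their analysis concerns a local minimum of the pooled loss and the limit of infinitely many samples. It leaves open the question behind the proposal: when does a global dictionary allow a subject to be learned from few samples, and how few?

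Related work does not settle this question. Liang et al. [9] studied clients that share some atoms exactly, assuming that each client has a convergent learning algorithm for its own data. Zhu et al. [10] gave solvers for sparse total least squares. Self-calibration [11] needs few signals, but its perturbation lies in a known low-dimensional family. Shared-plus-sparse parameters are well understood in supervised regression [12–14], where the design is observed. Here the design is the unknown matrix of sparse codes.

In this paper, we give an answer with the following features.

(i) In the noiseless case, all subject dictionaries are recovered to arbitrary precision from one fixed batch of $\widetilde O(k+p/s+p/N)$ samples each. No two subjects need share an atom, and the changed entries are unknown.

(ii) The sparsity may be as large as order $m/\log p$, and the atoms may make any fixed acute angle with the global ones.

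(iii) Each of the three terms is necessary even when the codes are revealed. Not knowing the codes therefore costs only logarithmic factors.

To our knowledge, this is the first recovery guarantee with fewer samples than atoms for a dictionary whose atoms have all been changed at unknown positions.

There are two obstacles. First, a sparse code matrix with so few samples need not have the restricted isometry property of order $k$; compare [15]. We recover the supports of the codes first and build from them a regularizer that favors corrections spread evenly over those supports. On such corrections an isometry does hold. Second, an error in the dictionary can be absorbed by the codes. We prove that the absorbed part is small, uniformly over the unit ball of the regularizer, which also allows the samples to be reused.

Several ingredients are borrowed. The residual-times-sign update comes from [4, 5], and coordinatewise robust averaging of tasks from [14]. The regularizer belongs to the variational family of [16], and approximate sparse projections were developed in [17]. The probabilistic estimates adapt arguments of Tropp [18] and of Rudelson and Vershynin [19]; see [20] for other extensions of the latter.

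## 2. Notations

There are $N\ge1$ subjects with $n$ samples each. The letters $u,i,a$ index subjects, samples, and rows, while $j,l$ index atoms. We write $i\in u$ if sample $i$ belongs to subject $u$. Let $m,p\ge3$ and $1\le s,k\le p$, and put

$$\theta\triangleq s/p,\qquad L\triangleq\log(mpnN).$$

For a matrix $M$, $M_j$ is a column, $M_J$ is a column submatrix, $M_{a\cdot}$ is a row, and $\|M\|$ is the spectral norm. The product $\odot$ and square roots of weights are entrywise.

A *family* is a tuple $\Delta=(\Delta^1,\dots,\Delta^N)$ of $m\times p$ matrices. Inner products and squared Frobenius norms of families are summed over $u$. For $i\in u$, we write $\Delta^{(i)}=\Delta^u$. Positive constants $C,c$ depend only on the parameter $\kappa$ below and may change between occurrences.

## 3. Dictionary Learning with Sparsely Differing Subjects

Let $D^0$ be a known global dictionary with unit atoms $d_j^0$. Let $D=(D^1,\dots,D^N)$ be a fixed unknown family with atoms $d_j^u$. Fix $\kappa\ge1$ and set $\beta\triangleq c_0/L$, where $c_0\in(0,1)$ is a small constant. We observe

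$$x_i=D^{(i)}w_i+\varepsilon_i. \tag{1}$$

Denote the support of $w_i$ by $J_i$, and let $\xi_i=\operatorname{sign}(w_i)$.

**Assumption 1** (bounded sparse signals). The indicators $\chi_{ij}=\mathbf 1\{j\in J_i\}$ are independent Bernoulli variables with mean $\theta$. The nonzero magnitudes $|w_{ij}|$ lie in $[1/\kappa,\kappa]$ and are otherwise arbitrary. Given the supports and magnitudes, the signs are independent and uniform. The noise vectors are independent $\mathcal N(0,\sigma^2I)$, independent of the codes, with $\sigma^2\le\beta$.

**Assumption 2** (coarse global dictionary). For $u=0,\dots,N$ and all $j\ne l$,

$$\|d_j^u\|_2\le\kappa,\qquad \langle d_j^0,d_j^u\rangle\ge\frac1\kappa,\qquad |\langle d_j^0,d_l^u\rangle|\le\beta,\qquad \theta\|D^u\|^2\le\beta. \tag{2}$$

**Definition 3** (granularity). A set $S$ of matrix positions is *admissible* if it has at most $k$ positions in each row and

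$$\sum_{a:(a,j)\in S}(D^0_{aj})^2\le\beta\quad\text{for every }j. \tag{3}$$

The family $D$ has *granularity $k$ with remainder $\tau$* if $D^u=G+E^u+R^u$, where each $E^u$ is supported on an admissible set $S^u$ and

$$\tau^2=\frac1N\sum_u\Big(\frac1\beta\|R^u\|_F^2+\frac1k\sum_a\|R^u_{a\cdot}\|_1^2\Big). \tag{4}$$

We treat two cases together. In the *known case*, $G$ is given, for instance $G=D^0$, and we set $\omega=0$. In the *pooled case*, $G$ is unknown, and we set $\omega=1/N$. A common rescaling of an atom can then be absorbed by the codes, so in the pooled case we fix the scale by requiring

$$\frac1N\sum_u\langle d_j^0,D_j^u\rangle=1\quad\text{for every }j. \tag{5}$$

Imposing (5) preserves the sets $S^u$ and changes only constants in the assumptions.

**Theorem 4.** *For every $\kappa\ge1$ there is $c_0>0$ with the following property. Let Assumptions 1 and 2 hold, let $D$ have granularity $k$ with remainder $\tau$, and suppose that*

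$$n\ge\frac{10L^5}{c_0}\Big(k+\omega p+\frac{Lp}{s}\Big). \tag{6}$$

*Then, with probability at least $1-1/(mpnN)$, the iterates of Algorithm 10 satisfy, for all $t\ge0$,*

$$\frac1N\|\widehat D(t)-D\|_F^2\le C\Big(p^2Le^{-ct}+\tau^2+\sigma^2L\,\frac{m(k+\omega p)}{n\theta}\Big). \tag{7}$$

*In particular, if $\sigma=\tau=0$, the iterates converge geometrically to the true dictionaries. Each iteration solves $N$ linear programs and one semidefinite program of polynomial size.*

The proof occupies Sections 4–6. We first comment on the hypotheses.

(i) For nearly tight frames, the last condition in (2) reads $s\lesssim m/L$. The conditions in (2) are of the type used in [6]. Upper and lower bounds on the coefficients are also assumed in [2, 6, 8].

(ii) The distance $\|D^u-D^0\|_F$ may be of order $\sqrt p$, whereas the analysis in [8] concerns a radius below $0.15$. In the pooled case, $G-D^0$ may be dense.

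(iii) Condition (3) prevents a correction from imitating a rescaling of its atom. Some such condition is necessary: if $D^0=I$, a small diagonal correction can be absorbed by the magnitudes.

(iv) The nonzero entries of $E^u$ may be arbitrarily small, and the sets $S^u$ may overlap in any way.

*Remark 5.* Take $N=1$, $G=D^0$, and $p=4m$. Let $D^0$ have entries $\pm m^{-1/2}$, norm at most $4$, and coherence at most $\beta/2$, as a large random sign matrix does with high probability. Let $E$ be *any* matrix with $\|E\|\le100$ and at most $k\le cm/L^2$ nonzero entries in each row and column. Then $|\langle d_j^0,E_l\rangle|\le100\sqrt{k/m}$, so (2) and (3) hold with $\kappa=101$ and $s=cm/L$. Hence $D^0+E$ is recovered from $O((k+\log^2p)\log^5p)$ noiseless samples. For $k\gg p/s$, the vectors $Ew_i$ can be dense and longer than $D^0w_i$.

*Remark 6.* Suppose that the rows of $D^u-G$ have $l_1$ norm at most $b$, and that their $k$ largest entries form an admissible set. Then $\tau^2\le2mb^2/(\beta k)$. Thus (7) also covers corrections that are only compressible.

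We next show that (6) and (7) are nearly optimal. Let $\mathscr V$ be a subspace of $\mathbb R^{m\times p}$. Draw $n'$ samples from $D^0+E$ as in Assumption 1, with all nonzero magnitudes equal to one, and *reveal the codes*. Define

$$\mathscr R(\mathscr V)\triangleq\inf_{\widehat E}\ \sup_{E\in\mathscr V,\ \|E\|_F\le\zeta}\mathbb E\|\widehat E-E\|_F^2.$$

**Theorem 7.** *For every $\sigma\ge0$ and $\zeta>0$, the following hold.*

(1) *If $\mathscr V$ consists of the matrices supported on a fixed set with exactly $k$ positions per row, then $\mathscr R(\mathscr V)\ge\zeta^2\big(1-2n'/(k+p/s)\big)$.*

(2) *If $\mathscr V=\{E:\langle d_j^0,E_j\rangle=0\text{ for all }j\}$, then $\mathscr R(\mathscr V)\ge\zeta^2(1-2n'/p)$.*

(3) *If $\dim\mathscr V=d$, then $\mathscr R(\mathscr V)\ge\frac1{16}\min\{\zeta^2,\sigma^2d/(n'\theta)\}$.*

*Proof.* Let $d=\dim\mathscr V$, and draw $E$ uniformly from the sphere of radius $\zeta$ in $\mathscr V$. Given the codes, let $\mathscr K\subset\mathscr V$ be the kernel of $E\mapsto(Ew_i)_i$. Negating the component of $E$ in $\mathscr K$ preserves the prior and the likelihood. That component has posterior mean zero, so the Bayes risk is at least $\zeta^2\,\mathbb E\dim\mathscr K/d$.

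Always $\dim\mathscr K\ge d-mn'$. With $d=(m-1)p$, this proves part 2. In part 1, $d=mk$, and $\mathscr K$ also contains the coordinates in every unused column. Hence $\mathbb E\dim\mathscr K/d\ge1-\min\{n'/k,n'\theta\}$, which gives the claim.

For part 3, use Assouad's argument. Take an orthonormal basis of $\mathscr V$ and give $E$ independent uniform coordinates $\pm b$, where $b^2=\min\{\zeta^2/d,\sigma^2/(4n'\theta)\}$. We may assume $\sigma>0$. Since $\mathbb Ew_iw_i^T=\theta I$, flipping one coordinate gives Kullback–Leibler divergence $2b^2n'\theta/\sigma^2\le1/2$. By Pinsker's inequality, each sign is misjudged with probability at least $1/4$. The risk is therefore at least $db^2/4$. □

*Remark 8.* These instances satisfy (2) if $\kappa\ge2$, $\zeta\le\beta/2$, and $D^0$ satisfies (2) with $\beta/4$ in place of $\beta$.

Part 1, with an admissible set and $n'=n$, gives the terms $k+p/s$ in the known case. In the pooled case, pair the subjects and give each pair opposite corrections, independently across pairs. This respects (5), and the same bound holds with $n'=2n$. Part 2, with identical subjects and $n'=Nn$, gives the term $p/N$, which dominates when $N=1$. Part 3, applied to these instances, matches the noise term in (7) up to a factor $O(L)$ whenever that term is at most $\zeta^2$.

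Part 2 also limits Frobenius customization. If Frobenius closeness is all that is known and $n=o(p)$, no method improves the worst-case squared error of the unchanged global dictionary by more than a factor $1-o(1)$.

## 4. The Regularizer and the Pruning Step

The regularizer depends on the supports $J_i$, which thresholding will recover exactly. Put $h\triangleq10(\theta k+L)$. Let $\mathscr Z^u$ be the polytope of weights $Z\in[0,1]^{m\times p}$ satisfying

$$\sum_jZ_{aj}\le5k,\qquad \sum_aZ_{aj}(D^0_{aj})^2\le5\beta \tag{8}$$

for every row and column, respectively, and

$$\sum_{j\in J_i}Z_{aj}\le h\quad\text{for all }a\text{ and }i\in u. \tag{9}$$

Constraint (9) forbids concentrating a row on the support of one sample. It costs nothing for weights chosen before the data. Indeed, for a fixed $Z$ satisfying (8), the exponential Markov inequality gives

$$\mathbb P(Z\notin\mathscr Z^u)\le mn\,e^{5(e-1)\theta k-h}\le mn\,e^{-10L}. \tag{10}$$

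For a family $\Delta$, define

$$\|\Delta\|_{\mathscr Z}^2\triangleq\min\Big\{\sum_{u=0}^N\|Y^u\|_F^2:\ \Delta^u=\sqrt\omega\,Y^0+\sqrt{Z^u}\odot Y^u,\ Z^u\in\mathscr Z^u\ (1\le u\le N)\Big\}. \tag{11}$$

Eliminating $Y^1,\dots,Y^N$ leaves a sum of jointly convex terms of the form $y^2/z$. Thus (11) defines a norm with a second-order cone representation. We have

$$\tfrac12\|\Delta\|_F^2\le\|\Delta\|_{\mathscr Z}^2\le\frac p\beta\|\Delta\|_F^2, \tag{12}$$

where the first inequality uses $N\omega\le1$ and the second uses the constant weights $\beta/p$. The dual norm is given by

$$\|\Gamma\|_*^2=\omega\Big\|\sum_u\Gamma^u\Big\|_F^2+\sum_u\max_{Z\in\mathscr Z^u}\sum_{a,j}Z_{aj}(\Gamma^u_{aj})^2. \tag{13}$$

The next operation turns a small Frobenius error into a small error in the stronger norm (11). Given a family $F$, define $\operatorname{Prune}(F)$ as follows.

(a) In the known case, let $\widehat G=G$. In the pooled case, let $\widehat G$ be an entrywise median of $F^1,\dots,F^N$. Put $M^u=F^u-\widehat G$.

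(b) Find $Z^u\in\mathscr Z^u$ minimizing $\sum_{a,j}(1-Z_{aj})(M^u_{aj})^2$.

(c) Obtain $\widetilde M^u$ by keeping the entries of $M^u$ with $Z^u_{aj}\ge1/2$. Return $(\widehat G+\widetilde M^u)_u$.

**Lemma 9.** *With probability at least $1-e^{-3L}$, every family $F$ satisfies*

$$\|\operatorname{Prune}(F)-D\|_{\mathscr Z}\le13\|F-D\|_F+20\sqrt N\,\tau. \tag{14}$$

*Proof.* Let $S^*$ be the set of positions lying in more than $N/4$ of the sets $S^u$. Let $W^u$ be the indicator matrix of $S^u\cup S^*$. Since $\mathbf 1_{S^*}\le(4/N)\sum_u\mathbf 1_{S^u}$, each $W^u$ satisfies (8). So do the weights $\min\{\beta,k|R^u_{aj}|/\|R^u_{a\cdot}\|_1\}$, with $0/0=0$. By (10), all these $2N$ matrices lie in their polytopes with the stated probability. The second set of weights then gives $\|R\|_{\mathscr Z}\le\sqrt N\tau$.

Put $\Theta^u=F^u-G-E^u$. Let $\overline G$ equal $\widehat G$ on $S^*$ and $G$ elsewhere. In the pooled case, consider a position outside $S^*$. By the definition of a median, at least $N/4$ subjects have both $E^u_{aj}=0$ and $|\Theta^u_{aj}|\ge|\widehat G_{aj}-G_{aj}|$. Hence

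$$N\|\widehat G-\overline G\|_F^2\le4\|\Theta\|_F^2. \tag{15}$$

In the known case the left side is zero.

The matrix $\overline E^u=G+E^u-\overline G$ is supported on $S^u\cup S^*$, and $M^u-\overline E^u=\Theta^u-(\widehat G-\overline G)$. Thus $\|M-\overline E\|_F\le3\|\Theta\|_F$. Comparing $Z^u$ with $W^u$ in (b) gives

$$\|M^u-\widetilde M^u\|_F^2\le2\sum_{a,j}(1-Z^u_{aj})(M^u_{aj})^2\le2\|M^u-\overline E^u\|_F^2.$$

Consequently $\|\widetilde M-\overline E\|_F\le3(1+\sqrt2)\|\Theta\|_F$.

The weights $(2Z^u+W^u)/3$ belong to $\mathscr Z^u$ and are at least $1/3$ on the support of $\widetilde M^u-\overline E^u$. Use them in (11), with $\widehat G-\overline G$ as the common part. This gives

$$\|\operatorname{Prune}(F)-(D-R)\|_{\mathscr Z}^2\le\big(4+27(1+\sqrt2)^2\big)\|\Theta\|_F^2\le169\|\Theta\|_F^2.$$

Finally, $\|\Theta\|_F\le\|F-D\|_F+\sqrt2\|R\|_{\mathscr Z}$, and the triangle inequality proves (14). □

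## 5. Optimization

### 5.1. The Algorithm

Let $\rho=C_1\sqrt L$, with $C_1=C_1(\kappa)$ sufficiently large. Let $\mathscr C$ be the closed convex set of families $F$ such that, for every $i$,

$$(D^0_{J_i})^TF^{(i)}_{J_i}+(F^{(i)}_{J_i})^TD^0_{J_i}\succeq\frac1\kappa I,\qquad \|F^{(i)}_{J_i}\|\le\rho. \tag{16}$$

In the pooled case, $F$ must also satisfy (5). For $F\in\mathscr C$, define

$$Q_i=F^{(i)}_{J_i}\big[(D^0_{J_i})^TF^{(i)}_{J_i}\big]^{-1}(D^0_{J_i})^T,\qquad \Gamma^u(F)=\frac1{n\theta}\sum_{i\in u}(I-Q_i)x_i\xi_i^T. \tag{17}$$

By (16), the inverse exists and has norm at most $2\kappa$. The vector $Q_ix_i$ is the reconstruction of $x_i$ whose residual is orthogonal to the active global atoms. Set $\lambda=1/(4\kappa^2)$ and $\gamma=\lambda/1400$.

**Algorithm 10** (sparse customization).

Initialization: estimate $J_i$ by $\{j:|\langle d_j^0,x_i\rangle|>1/(2\kappa^2)\}$, and $\xi_i$ by the corresponding signs. Use these estimates in (9), (16), and (17). Set $\widehat D(0)=(D^0,\dots,D^0)$.

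Repeat, for $t=0,1,\dots$:

(i) Coding stage: compute $Y=\widehat D(t)+\Gamma(\widehat D(t))/(2\kappa)$.

(ii) Pruning stage: compute $A=\operatorname{Prune}(\widehat D(t))$.

(iii) Updating stage: set

$$\widehat D(t+1)=\arg\min_{F\in\mathscr C}\ \|F-Y\|_F^2+\gamma\|F-A\|_{\mathscr Z}^2. \tag{18}$$

As in [8], the update penalizes the distance to a reference. Here the reference is renewed at each step, and the distance is adapted to the samples. We treat the convex programs as solved exactly.

### 5.2. Convergence

The following result, proved in Section 6, says that $\Gamma(F)$ points toward $D$ throughout $\mathscr C$. Its constants $C$ do not depend on $c_0$.

**Theorem 11.** *Let Assumptions 1 and 2 and condition (6) hold, with $c_0$ sufficiently small. With probability at least $1-8e^{-3L}$, the initialization finds all supports and signs, and $D,\widehat D(0)\in\mathscr C$. On the same event, there are diagonal matrices $B^u$ with diagonal entries in $[1/(2\kappa),2\kappa]$ such that, for all $F\in\mathscr C$ and $\Delta=F-D$,*

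$$\|\Gamma(F)+\Delta B\|_*\le C\sqrt{c_0}\,\|\Delta\|_{\mathscr Z}+\nu,\qquad \nu^2=CN\sigma^2L\,\frac{m(k+\omega p)}{n\theta}. \tag{19}$$

*Here $\Delta B=(\Delta^uB^u)_u$.*

*Proof of Theorem 4.* Choose $c_0$ so that the coefficient $C\sqrt{c_0}$ in (19) is at most $\gamma/8$. The events of Lemma 9 and Theorem 11 hold together with probability at least $1-9e^{-3L}\ge1-e^{-L}$.

Write $\Delta_t=\widehat D(t)-D$, $f_t=\|\Delta_t\|_F$, and $e_t=\|\Delta_t\|_{\mathscr Z}$. At step $t$, put $\alpha=\|A-D\|_{\mathscr Z}$ and $g=\gamma e_t/8+\nu$. By strong convexity, the objective in (18) at $D$ exceeds its minimum by at least $f_{t+1}^2$. Expanding the squares gives

$$2f_{t+1}^2+\gamma\|\widehat D(t+1)-A\|_{\mathscr Z}^2\le2\langle\Delta_{t+1},Y-D\rangle+\gamma\alpha^2. \tag{20}$$

Now

$$Y-D=\Delta_t\Big(I-\frac B{2\kappa}\Big)+\frac{\Gamma(\widehat D(t))+\Delta_tB}{2\kappa},$$

and the diagonal entries of $I-B^u/(2\kappa)$ lie in $[0,1-\lambda]$. By (19),

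$$\begin{aligned}2\langle\Delta_{t+1},Y-D\rangle&\le2(1-\lambda)f_tf_{t+1}+2ge_{t+1}\\&\le f_{t+1}^2+(1-\lambda)f_t^2+\frac\gamma4e_{t+1}^2+\frac{4g^2}\gamma.\end{aligned}$$

Also $\|\widehat D(t+1)-A\|_{\mathscr Z}^2\ge e_{t+1}^2/2-\alpha^2$. Therefore $\Psi_t\triangleq f_t^2+\gamma e_t^2/4$ satisfies

$$\Psi_{t+1}\le(1-\lambda)f_t^2+2\gamma\alpha^2+\frac\gamma8e_t^2+\frac{8\nu^2}\gamma.$$

Lemma 9 gives $\alpha^2\le338f_t^2+800N\tau^2$. Since $676\gamma\le\lambda/2$,

$$\Psi_{t+1}\le(1-\lambda/2)\Psi_t+C(N\tau^2+\nu^2). \tag{21}$$

By (2) and (12), $\Psi_0\le CNp^2/\beta$. Iterating (21) proves (7). □

## 6. Probabilistic Estimates

In this section, $J_i$ and $\xi_i$ are the true supports and signs, and no constant depends on $c_0$. Condition (6) implies

$$(h+\omega s)L^4\le\beta n\theta. \tag{22}$$

Let $\|X\|_{(q)}=(\mathbb E|X|^q)^{1/q}$. We write $X\prec b$ if $\|X\|_{(rL)}\le C_rb$ for every fixed $r\ge1$, where $C_r$ depends only on $r$ and $\kappa$. This relation is preserved by sums, products, square roots, averages, and maxima of at most $e^{2L}$ variables with uniform constants. If $X\prec X'$ holds conditionally on data that determine $X'$, and $X'\prec b$, then $X\prec b$. By Markov's inequality, $X\prec b$ implies $X\le Cb$ except with probability $e^{-3L}$.

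We use the standard symmetrization, contraction, Khintchine, and Dudley inequalities [21]. We also use the matrix Chernoff bound [22] in the following form. If $M$ is fixed, has at most $e^L$ rows, and $J$ selects its columns independently with probability $\theta$, then

$$\|M_J\|^2\prec\theta\|M\|^2+L\max_l\|M_l\|_2^2. \tag{23}$$

In particular, $|J_i|\prec s+L$, and $n_j^u\triangleq\sum_{i\in u}\chi_{ij}\prec n\theta$.

### 6.1. Supports and Signs

Let $H^u$ be the off-diagonal part of $(D^0)^TD^u$.

**Lemma 12.** *For every $i,j$ and $H\in\{H^0,H^{(i)}\}$,*

$$\|H_{J_i,J_i}\|\prec\sqrt{c_0},\qquad \|D^{(i)}_{J_i}\|\prec\sqrt L,\qquad \big|\langle d_j^0,x_i\rangle-\langle d_j^0,d_j^{(i)}\rangle w_{ij}\big|\prec\sqrt{c_0}. \tag{24}$$

*Proof.* Write $J=J_i$. By (2), the rows and columns of $H$ have squared norm at most $\kappa^2\beta/\theta$, its entries have magnitude at most $\beta$, and $\|H\|\le2\beta/\theta$. Hence (23) gives

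$$\max_j\sum_{l\in J}(H_{jl}^2+H_{lj}^2)\prec\beta,\qquad \|H_{J,\cdot}\|^2\prec c_0/\theta. \tag{25}$$

Let $\Lambda$ be a uniformly random set of atom indices. Since $H$ has zero diagonal,

$$\|H_{J,J}\|\le4\,\mathbb E_\Lambda\|H_{J\cap\Lambda,J\setminus\Lambda}\|.$$

Fix $\Lambda$, condition on $J\cap\Lambda$, and apply (23) to the columns outside $\Lambda$. By (25), the squared norm on the right is $\prec\theta(c_0/\theta)+L\beta=2c_0$. This proves the first bound.

The second is immediate from (23). The third quantity equals $|(H^{(i)}w_i)_j+\langle d_j^0,\varepsilon_i\rangle|$. It is $\prec\sqrt{L\beta}$ by Khintchine's inequality, (25), and $\sigma^2\le\beta$. □

### 6.2. A Chaining Bound

For a compact set $\mathscr P\subset[0,1]^d$, put

$$U(\mathscr P)\triangleq\{\sqrt z\odot y:z\in\mathscr P,\ \|y\|_2\le1\}.$$

The next bound does not depend on the complexity of $\mathscr P$.

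**Lemma 13.** *Let $b_1,\dots,b_M\in\mathbb R^d$ be independent, with $d,M\le e^{2L}$, and let $U=U(\mathscr P)$. Suppose that*

$$K\triangleq\max_i\max\Big\{\|b_i\|_\infty,\ \sup_{\phi\in U}|\langle b_i,\phi\rangle|\Big\}\prec K_0,$$

*and put $\Sigma=\sup_{\phi\in U}\sum_i\mathbb E\langle b_i,\phi\rangle^2$. Then*

$$X\triangleq\sup_{\phi\in U}\Big|\sum_i\big(\langle b_i,\phi\rangle^2-\mathbb E\langle b_i,\phi\rangle^2\big)\Big|\prec K_0^2L^4+K_0L^2\sqrt\Sigma. \tag{26}$$

*Proof.* Fix the vectors $b_i$ and let $|\phi|_b=\max_i|\langle b_i,\phi\rangle|$. We claim that, for $1\le v\le M$, the set $U$ splits into at most $\exp(CvL^2)$ parts of $|\cdot|_b$-diameter at most $12K/\sqrt v$.

Let $\phi=\sqrt z\odot y\in U$. Delete the coordinates with $|y_j|<(vd)^{-1/2}$, at a cost of at most $K/\sqrt v$ in $|\cdot|_b$. Keep each remaining coordinate independently with probability $\pi_j=\min\{1,vy_j^2\}$, and divide it by $\pi_j$. This sampling is unbiased. The result has at most $v$ nonzero entries on average, each of magnitude at most $\sqrt d$. Its inner product with $b_i$ has variance at most

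$$\sum_{j:\,0<\pi_j<1}\frac{b_{ij}^2z_jy_j^2}{\pi_j}\le\frac{K^2}v.$$

Round the entries to multiples of $1/(d\sqrt v)$, at a further cost of $K/\sqrt v$. Replace the vector by zero if it has more than $16v$ nonzero entries.

The resulting vector lies in a fixed set of size $\exp(CvL)$. For each $i$, Chebyshev's and Markov's inequalities show that it reproduces $\langle b_i,\phi\rangle$ within $6K/\sqrt v$ with probability at least $7/8$. By Hoeffding's inequality and a union bound, there is a list of $\lceil CL\rceil$ such vectors in which a strict majority is accurate for each $i$. Assign such a list to $\phi$. Since two majorities intersect, points with the same list are within $12K/\sqrt v$ of each other. This proves the claim.

Put $V=\sup_U\sum_i\langle b_i,\phi\rangle^2$, and let $\epsilon_i$ be independent uniform signs. The process $\sum_i\epsilon_i\langle b_i,\phi\rangle^2$ vanishes at zero and has sub-Gaussian increments in $2\sqrt V|\cdot|_b$. It is also $2\sqrt{VM}$-Lipschitz in $|\cdot|_b$. By the claim, the square root of the metric entropy at scale $\delta\ge12K/\sqrt M$ is at most $CKL/\delta$. Apply Dudley's inequality, in its tail form, to a net at that smallest scale, and use the Lipschitz bound for the remainder. The supremum of the absolute value of the process is then conditionally $\prec KL^2\sqrt V$.

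Since $V\le X+\Sigma$, symmetrization and the Cauchy–Schwarz inequality give

$$\|X\|_{(rL)}\le C_rK_0L^2\big(\|X\|_{(rL)}+\Sigma\big)^{1/2}.$$

Solving this inequality proves (26). □

### 6.3. Isometry on the Unit Ball

Let $\mathscr B$ be the unit ball of $\|\cdot\|_{\mathscr Z}$. Let $\mathbb E'$ denote expectation given all supports and magnitudes. Under this conditioning, $\mathscr B$ is fixed.

**Lemma 14.** *Suppose that, under this conditioning, the pairs $(y_i,y_i')$ are independent. Suppose also that both vectors are supported on $J_i$, have second moment matrices $\preceq CI$, and have entries $\prec1$ in absolute value. Then*

$$\sup_{\Delta,\Delta'\in\mathscr B}\Big|\sum_i\big(\langle\Delta^{(i)}y_i,\Delta'^{(i)}y_i'\rangle-\mathbb E'\langle\Delta^{(i)}y_i,\Delta'^{(i)}y_i'\rangle\big)\Big|\prec\sqrt\beta\,n\theta, \tag{27}$$

$$\sup_{\Delta\in\mathscr B}\sum_i\|\Delta^{(i)}y_i\|_2^2\prec n\theta. \tag{28}$$

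*Proof.* Let $\mathscr P^u\subset[0,1]^p$ be the set of rows satisfying (9), and put $\mathscr P=\{\mathbf 1\}\times\mathscr P^1\times\dots\times\mathscr P^N$. For $i\in u$, lift $y_i$ to $\overline y_i\in\mathbb R^{(N+1)p}$, with block $0$ equal to $\sqrt\omega\,y_i$, block $u$ equal to $y_i$, and all other blocks zero.

By (11), each $\Delta\in\mathscr B$ has a representation

$$(\Delta^{(i)}y_i)_a=t_a\langle\overline y_i,\phi_a\rangle,\qquad \phi_a\in U(\mathscr P),\qquad \sum_at_a^2\le1,$$

where $t_a$ and $\phi_a$ do not depend on the vectors $y_i$. By Cauchy–Schwarz, it suffices to prove (27) for a single pair $\phi,\phi'\in U(\mathscr P)$, uniformly in that pair.

For $\phi\in U(\mathscr P)$, constraint (9) and $N\omega\le1$ give

$$\langle\overline y_i,\phi\rangle^2\le(h+\omega|J_i|)\|y_i\|_\infty^2,\qquad \sum_i\mathbb E'\langle\overline y_i,\phi\rangle^2\le C\max_{u,j}n_j^u. \tag{29}$$

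Apply Lemma 13 conditionally to the vectors $(\overline y_i,\pm\overline y_i')$, with weights $\mathscr P\times\mathscr P$. At $(\phi,\phi')/\sqrt2$, the two squared inner products differ by $2\langle\overline y_i,\phi\rangle\langle\overline y_i',\phi'\rangle$. Since $h+\omega\max_i|J_i|\prec h+\omega s$, the left side of (27) is

$$\prec(h+\omega s)L^4+\sqrt{(h+\omega s)L^4n\theta}.$$

Now (22) proves (27). Taking $y_i'=y_i$ and using (29) gives (28). □

### 6.4. The Error Absorbed by the Codes

If both matrices $H_{J_i,J_i}$ in Lemma 12 have norm at most $1/(2\kappa)$, put

$$T_i=\big[(D^0_{J_i})^TD^{(i)}_{J_i}\big]^{-1}(D^0_{J_i})^T.$$

Otherwise put $T_i=0$. This matrix depends only on $J_i$, and $\|T_i\|\le3\kappa$. Extending $T_i\varepsilon_i$ by zero outside $J_i$, define

$$v_i=w_i+T_i\varepsilon_i,\qquad \widetilde\varepsilon_i=x_i-D^{(i)}v_i=(I-D^{(i)}_{J_i}T_i)\varepsilon_i. \tag{30}$$

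Since $\sigma^2\le1/L$, the pairs $(v_i,\xi_i)$ satisfy the hypotheses of Lemma 14.

In the known case, let $\mathscr B_0=\mathscr B$. In the pooled case, let $\mathscr B_0$ consist of those $\Delta\in\mathscr B$ with $\sum_u\langle d_j^0,\Delta_j^u\rangle=0$ for all $j$.

**Lemma 15.** *We have*

$$\sup_{\Delta\in\mathscr B_0}\sum_i\big\|(D^0_{J_i})^T\Delta^{(i)}v_i\big\|_2^2\prec\beta n\theta. \tag{31}$$

*Proof.* We split $(D^0)^T\Delta^u$ into its diagonal and off-diagonal parts.

For the diagonal, represent $\Delta$ as in (11) and put $\mu_j^u=\langle d_j^0,(\sqrt{Z^u}\odot Y^u)_j\rangle$. By (8) and Cauchy–Schwarz, $\sum_{u,j}(\mu_j^u)^2\le5\beta$. In the known case, $\langle d_j^0,\Delta_j^u\rangle=\mu_j^u$. In the pooled case, it equals $\mu_j^u$ minus its average over $u$, and centering does not increase the sum of squares. The squared contribution of the diagonal is therefore at most

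$$5\beta\max_{u,j}n_j^u\,\max_i\|v_i\|_\infty^2\prec\beta n\theta.$$

For the off-diagonal part, define

$$\ell(y)^2=\sup_{\Delta\in\mathscr B}\sum_{i,j}\chi_{ij}\Big(\sum_{l\ne j}\langle d_j^0,\Delta_l^{(i)}\rangle y_{il}\Big)^2.$$

Given the supports, $\ell$ is a seminorm. The contraction principle gives $\|\ell(w)\|_{(q)}\le\kappa\|\ell(\xi)\|_{(q)}$. The vectors $T_i\varepsilon_i$ are conditionally independent Gaussians with covariance $\preceq(9\kappa^2/L)I$. By Jensen's inequality, adding independent Gaussians to reach this covariance can only increase the moments of $\ell$. It thus suffices to prove $\ell(y)^2\prec\beta n\theta$ for $y_{ij}=\chi_{ij}g_{ij}$, where the $g_{ij}$ are independent of each other and of the supports, and are either uniform signs or $\mathcal N(0,1/L)$.

As in Lemma 12, $\ell(y)\le4\mathbb E_\Lambda\ell_\Lambda(y)$, where $\ell_\Lambda$ retains only the terms with $j\in\Lambda$ and $l\notin\Lambda$. Fix $\Lambda$ and condition on all $\chi_{il},g_{il}$ with $l\notin\Lambda$.

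In the supremum defining $\ell_\Lambda$, we may set the columns in $\Lambda$ of all $Y^u$ and $Z^u$ to zero. Constraint (9) then involves only $J_i\setminus\Lambda$. The set over which the supremum is taken is thus fixed by the conditioning, while the selectors $\chi_{ij}$ with $j\in\Lambda$ remain independent.

Let $y_i'$ be $y_i$ with its coordinates in $\Lambda$ set to zero. Apply Lemma 13 to the vectors

$$b_{ij}=\chi_{ij}\,d_j^0\otimes\overline y_i',\qquad j\in\Lambda,$$

with weights $(\mathbf 1,Z^1,\dots,Z^N)$. Because $\|d_j^0\|_2=1$, constraint (9) gives

$$K^2\le\max_i\,(h+\omega|J_i\setminus\Lambda|)\|y_i'\|_\infty^2.$$

The right side is fixed by the conditioning and is $\prec h+\omega s$. Averaging over the selectors, and then using (2) and (28), gives

$$\Sigma\le\theta\|D^0\|^2\sup_{\Delta\in\mathscr B}\sum_i\|\Delta^{(i)}y_i\|_2^2\prec\beta n\theta.$$

Hence $\ell_\Lambda(y)^2\prec\beta n\theta+(h+\omega s)L^4\le2\beta n\theta$. Averaging over $\Lambda$ completes the proof. □

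### 6.5. Proof of Theorem 11

Take maxima over $i,j$ in the three bounds of Lemma 12. For small $c_0$ and large $C_1$, they imply that thresholding is correct, that every $T_i$ is given by its first formula, and that $D,\widehat D(0)\in\mathscr C$. This fails with probability at most $3e^{-3L}$.

By the scalar Chernoff bound and (6), all $n_j^u$ lie in $[n\theta/2,2n\theta]$, except with probability $e^{-3L}$. The matrices

$$B^u\triangleq\frac1{n\theta}\sum_{i\in u}\mathbb E'v_i\xi_i^T=\frac1{n\theta}\sum_{i\in u}\operatorname{diag}(|w_i|)$$

then have diagonal entries in $[1/(2\kappa),2\kappa]$.

Let $F\in\mathscr C$ and $\Delta=F-D$, so that $\Delta\in\|\Delta\|_{\mathscr Z}\,\mathscr B_0$. By (30), $(D^0_{J_i})^T\widetilde\varepsilon_i=0$, and hence $Q_i\widetilde\varepsilon_i=0$. Also $(I-Q_i)F^{(i)}v_i=0$. We obtain the exact identity

$$(I-Q_i)x_i=-\Delta^{(i)}v_i+Q_i\Delta^{(i)}v_i+\widetilde\varepsilon_i. \tag{32}$$

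Substitute (32) into (17) and pair the result with an arbitrary $\Delta'\in\mathscr B$. We bound the three terms in turn.

For the first, (27) gives

$$\Big|\frac1{n\theta}\sum_i\langle\Delta^{(i)}v_i,\Delta'^{(i)}\xi_i\rangle-\langle\Delta B,\Delta'\rangle\Big|\le C\sqrt\beta\,\|\Delta\|_{\mathscr Z}.$$

For the second, (16) gives $\|Q_ix\|_2\le2\kappa\rho\|(D^0_{J_i})^Tx\|_2$ for every $x$. By Cauchy–Schwarz, (28) for the vectors $\xi_i$, and (31),

$$\frac1{n\theta}\Big|\sum_i\langle Q_i\Delta^{(i)}v_i,\Delta'^{(i)}\xi_i\rangle\Big|\le C\rho\sqrt\beta\,\|\Delta\|_{\mathscr Z}\le C\sqrt{c_0}\,\|\Delta\|_{\mathscr Z}.$$

These two estimates hold uniformly in $F$ and $\Delta'$, except with probability $3e^{-3L}$.

The third term does not depend on $F$. Put $\Omega^u=\sum_{i\in u}\widetilde\varepsilon_i\xi_i^T$. Given the codes, these are independent centered Gaussian matrices, and

$$\operatorname{Var}(\Omega^u_{aj})\le C\sigma^2\sum_{i\in u}\chi_{ij}\Big(1+\sum_{l\ne j}\chi_{il}(D^u_{al})^2\Big)\prec\sigma^2n\theta.$$

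For the last step, condition on the selectors of atom $j$, apply the one-row case of (23), and use $\theta\|D^u\|^2\le1$. It follows that $|\Omega^u_{aj}|^2\prec\sigma^2Ln\theta$ and $|\sum_u\Omega^u_{aj}|^2\prec N\sigma^2Ln\theta$. By (8) and (13),

$$\|\Omega\|_*^2\prec N\sigma^2Ln\theta\,m(k+\omega p).$$

Thus $\|\Omega\|_*/(n\theta)\le\nu$, except with probability $e^{-3L}$. Adding the three bounds proves (19), with total failure probability at most $8e^{-3L}$. □

## 7. Conclusion

For subjects whose dictionaries differ sparsely, the sample complexity of customization is $k+p/s$ up to logarithmic factors. Learning their common part as well adds $p/N$ samples per subject. These are the orders required when the codes are known, and Frobenius closeness alone gives no comparable saving.

The result assumes a coarse global dictionary and coefficients bounded away from zero. Its constants and logarithms have not been optimized, and we make no claim about practical running time. Determining the exact logarithmic factors and removing the lower bound on the coefficients remain open.
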